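# Ordinal Mediators for Concave Utilities: A Black-Box Reduction from Values and Gradients to Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for cooperative bargaining and fair division usually read the values and gradients of agents' utilities. Often, however, agents can only compare two states or name a preferred direction. We give one reduction that removes the need for numerical utilities from every deterministic algorithm for nonnegative concave utilities on a well-rounded convex domain. The mediator asks only for comparisons and runs the algorithm as a black box on surrogate utilities. Its overhead is polynomial in the number of agents, the dimension and $1/\varepsilon$.

Guarantees that bound only relative gains, such as approximate Pareto optimality, envy-freeness and the core, carry over within a factor $1+\varepsilon$. Guarantees that confine the vector of utility ratios to a fixed downward closed set carry over within a factor $2+\varepsilon$, and the constant 2 is optimal. For nondecreasing utilities on a box, the reduction also works with direction oracles alone. It can fail for direction oracles without monotonicity. In particular, for divisible public goods with nondecreasing concave utilities, the best deterministic polynomial-time approximation of the core is the same under all three oracles.

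## 1 Introduction

We study a mediator who must choose a state for several agents without seeing their utilities. Gupta et al. [1] proposed this setting for human-AI interaction, where utilities may be private, hard to report, or distorted by unknown monotonic transformations. Their mediator learns each agent's most preferred direction, which in practice is estimated from pairwise comparisons. They showed that directions do not determine the Nash [3] or Kalai-Smorodinsky [4] solutions, and they designed a new solution, DiBS, in response.

Their impossibility result concerns exact solutions. It leaves open what becomes of the fairness guarantees for which those solutions are used, and whether each guarantee needs its own ordinal algorithm. Throughout, agents have nonnegative concave utilities on a well-rounded convex domain, and algorithms are deterministic. We ask three questions.

1. *Can an algorithm that needs utilities be run without them?*

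   **Contribution 1.** We give a black-box reduction, **La**dder-based **S**imulation of **U**tilities (LaSU), which uses only comparisons and has polynomial overhead. It produces a run of the given algorithm on concave surrogates. Up to a factor $1+\varepsilon$, these surrogates understate no agent's relative gain from any alternative to the outcome. Neither smoothness nor strong concavity is needed (Theorem 1).

2. *How much does a mediator lose by giving up utilities?*

   **Contribution 2.** We characterize the ratio guarantees that comparisons can attain, up to a factor $1+\varepsilon$ in quality and a polynomial factor in cost. They are those that an algorithm with utilities can attain while counting every agent who would lose from an alternative as indifferent. Guarantees about gains alone therefore lose only $1+\varepsilon$. Guarantees that treat all alternatives alike lose at most $2+\varepsilon$, and the constant 2 cannot be improved (Theorem 2).

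3. *Are directions as useful as comparisons?*

   **Contribution 3.** In general they are not (Proposition 2). For nondecreasing utilities on a box, the usual model of resource allocation, the whole reduction works with polynomially many direction queries (Theorem 3).

Because the reduction is a black box, it also applies to future algorithms for general concave utilities. The polynomial overhead has high degree, and we make no claim of practical efficiency.

## 2 On ordinal mediation and related work

**Notation.** Superscripts index agents. Vector inequalities and the maximum $\vee$ are taken coordinatewise. The Euclidean ball is $\mathbb B(x,r)$, and $\tilde O$ hides logarithmic factors.

**The model.** Agent $i\in[N]$ has a utility $u^i$ on a domain $\mathcal S^i\subset\mathbb R^n$. An outcome assigns a point $x^i\in\mathcal S^i$ to each agent.

**Assumption 1.** Each $\mathcal S^i$ is compact and convex, and the mediator can test membership in it. The mediator knows a ball in $\mathcal S^i$, with center $o^i$, whose concentric $\kappa$-fold enlargement contains $\mathcal S^i$.

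**Assumption 2.** Each $u^i$ is continuous, concave, nonnegative and not identically zero.

"Well-rounded" means that $\kappa$ is polynomial in $N$ and $n$. In fair division, $x^i$ is agent $i$'s bundle. In the bargaining games of [1], all agents share one domain $\mathcal S$, one center and one state, and $u^i=d^i-\ell^i$ is the gain of a convex cost $\ell^i$ over the disagreement penalty $d^i$. There we take $\mathcal S$ to be the states that everyone accepts, so a membership test asks each agent for one comparison with disagreement.

**Definition 1 (Oracles).**

- A *cardinal oracle* returns $u^i(x)$ and, when one exists, a supergradient at $x$.
- A *comparison oracle* returns the sign of $u^i(y)-u^i(x)$.
- A *direction oracle*, at an interior point, returns $g/\|g\|$ for some supergradient $g$, or $0$ if $g=0$.

A *cardinal algorithm* is a deterministic algorithm that uses cardinal oracles and accepts every profile satisfying Assumption 2. When we discuss nondecreasing utilities, it need only accept those. Real arithmetic has unit cost.

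**Related work.** DiBS has been extended to multi-task learning [2], with Pareto stationarity as the target. Ordinal bargaining solutions have been studied axiomatically [5]. The distortion literature measures the loss from seeing only rankings of finitely many alternatives [10]. There are also comparison-based algorithms for single-objective optimization [11, 12] and for particular fair division problems [13]. We know of no earlier general reduction from cardinal to ordinal oracles for concave utilities.

Several ingredients have precedents. Representing preferences by a minimum of affine functions goes back to Afriat [8]. Our transfer inequality is a quantitative relative of Maskin monotonicity [9]. Turning approximate first-order answers into exact answers for a nearby function is an idea of Kerger et al. [14]. Tracing an indifference curve by a polygon is due to Samuelson [16].

### 2.1 Naive surrogate utilities fail

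A useful surrogate must be concave, or the algorithm's guarantee does not apply. It must also not be too concave, or that guarantee says little about the true utility.

**Example 1.** Let $u(x)=x_1+\sqrt{x_2}$ on $[0,1]^2$. Score each $x$ by the number $t$ for which the agent is indifferent between $x$ and $(t,t)$. Comparisons determine this score, but it is strictly convex along the edge $x_2=0$. On the other hand, $u^\delta$ is concave for $0<\delta<1$ and represents the same preferences. A factor-2 guarantee for $u^\delta$ is only a factor-$2^{1/\delta}$ guarantee for $u$.

The classical answer is the *least concave* utility of Debreu [6] and Kannai [7], of which every other concave representation is a concave transform. One could normalize its minimum to zero and bargain with it. This is too expensive (proof in Appendix A.1).

**Proposition 1 (Least concave utilities are inaccessible).** A deterministic mediator needs $e^{\Omega(n)}$ comparisons to locate the Nash solution of the least concave utilities within distance $1/20$. This holds for two agents on a domain of bounded diameter with $\kappa=O(1)$.

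## 3 Bargaining with Simulated Utilities

The mediator can avoid Proposition 1 by correcting its surrogates only when the algorithm's output exposes an error. Fix $\varepsilon\in(0,1]$ and set

$$\eta=\frac{\varepsilon}{20},\qquad \theta=\frac{\eta}{4\kappa},\qquad \gamma=1+\frac{\eta}{8n+16},$$

$$M=\lceil\log_\gamma(2/\theta)\rceil,\qquad F=(M+1)\lceil4\theta^{-1}\ln(1/\eta)\rceil .$$

We describe the data kept for one agent and drop its index. Write $\succeq$ for its preference, and let $\sigma(y)=(1-\eta)y+\eta o$. The mediator first finds a nearly ideal state $b$.

**Definition 2 (Ladder).** A *ladder* of length $m$ is a sequence $z_0=b,z_1,\dots,z_m$ in $\mathcal S$ with $u(z_k)\ge u(z_{k-1})/\gamma$. The *rank* of a state $y$ is $k(y)=\min\{k:y\succeq z_k\}$, with $\min\emptyset=\infty$. Its *score* is $s(y)=\gamma^{-k(y)}$. We write $f$ for the least concave function above $s$ on $\mathcal S$.

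The mediator never observes the inequalities that define a ladder. It deduces them from concavity and nonnegativity. Scores are computed by comparisons, and $f$ is evaluated by a convex program.

Given a cardinal algorithm $\mathcal A$, LaSU starts each agent with the ladder $(b)$ and performs $NF+1$ rounds of three steps.

1. **Simulate.** Run $\mathcal A$ using arbitrarily accurate evaluations of the functions $f\circ\sigma$. If it outputs $\tilde x$ for an agent, set $x=\sigma(\tilde x)$.
2. **Test.** Write $x$ as a convex combination of at most $n+2$ states whose average score $V$ is nearly $f(x)$. The agent *passes* if $V\le(1+\eta)s(x)$, and *fails* otherwise.
3. **Update.** If the agent fails and $s(x)>0$, use this combination to shorten its ladder. If $s(x)=0$, *reset* to a ladder of length $M$ on the segment from $b$ to $x+\theta(x-b)$.

Finally, LaSU marks the last $F$ failed rounds of each agent, or all of them if there are fewer. It returns the outcome of the first unmarked round. An agent may fail arbitrarily often, but its later failures certify that it was almost fully satisfied at its earlier ones.

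### 3.1 Theoretical properties of LaSU

All proofs of the theorems are in Appendix A.

**Theorem 1 (Simulation by comparisons).** Let Assumptions 1–2 hold, and let $\mathcal A$ be a cardinal algorithm making at most $T\ge1$ queries. LaSU runs $\mathcal A$ a total of $\tilde O(Nn\kappa/\varepsilon^2)$ times and uses

$$T\cdot\operatorname{poly}(N,n,\kappa,1/\varepsilon,\log T)$$

comparisons and membership tests. Its other computation is polynomial in $T,N,n,\kappa,1/\varepsilon$. It produces positive concave functions $\tilde u^i$ and an outcome $x^i=\sigma^i(\tilde x^i)$ with the following properties:

1. $(\tilde x^i)_i$ is the output of $\mathcal A$ on exact cardinal oracles for $(\tilde u^i)_i$.
2. For every agent $i$ and every $y\in\mathcal S^i$,
$$\frac{\max\{u^i(y),\,u^i(\sigma^i(y))\}}{u^i(x^i)}\le(1+\varepsilon)\max\left\{1,\frac{\tilde u^i(y)}{\tilde u^i(\tilde x^i)}\right\}.\tag{1}$$
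3. If $\mathcal S^i$ is a box and $u^i$ is nondecreasing, then all surrogates used for agent $i$ are nondecreasing.

Since LaSU sees only comparisons, it is invariant under strictly increasing transformations of the utilities. Inequality (1) therefore holds simultaneously for all representations that satisfy Assumption 2.

We next determine what comparisons can achieve in a bargaining game on a fixed common domain $\mathcal S$.

**Definition 3 (Ratio guarantee).** A *guarantee* is a family $\mathcal G=(G_y)_{y\in\mathcal S}$ of closed, downward closed subsets of $\mathbb R_+^N$. For a state $x$ with positive utilities, put $r(y)=(u^i(y)/u^i(x))_{i\in[N]}$. Let $\lambda\ge1$.

- An algorithm *attains* $\mathcal G$ within $\lambda$ if, on every profile, its output satisfies $r(y)\in\lambda G_y$ for all $y$.
- It *strongly attains* $\mathcal G$ within $\lambda$ if its output always satisfies $r(y)\vee\mathbf 1\in\lambda G_y$.
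- The guarantee is *gain-only* if $r\in G_y$ implies $r\vee\mathbf 1\in G_y$.

Weak Pareto optimality, $\{\min_i r^i\le1\}$, and proportionality, $\{\max_i r^i\le N\}$, are gain-only. The guarantee $\{\sum_i r^i\le N\}$, which characterizes the Nash solution, is not gain-only for $N\ge2$.

**Theorem 2 (The price of giving up utilities).** Under Assumptions 1–2:

1. If a deterministic mediator attains $\mathcal G$ within $\lambda$ using $Q$ comparisons, then a cardinal algorithm strongly attains it within $\lambda$ using $2Q$ queries.
2. If a cardinal algorithm strongly attains $\mathcal G$ within $\lambda$, then LaSU attains it within $(1+\varepsilon)\lambda$. For gain-only guarantees, the word "strongly" can be dropped.
3. If $G_y$ does not depend on $y$ and a cardinal algorithm attains $\mathcal G$ within $\lambda$, then LaSU attains it within $2(1+\varepsilon)\lambda$. No constant below 2 works for all $N$, for any deterministic mediator with any number of comparisons.

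### 3.2 Replacing comparisons by a direction oracle

Gupta et al. [1] obtain directions from comparisons. We need the converse, which requires an additional assumption.

**Proposition 2 (Directions do not suffice in general).** For $\varepsilon\le1/3$, no mediator using only direction oracles achieves properties 1 and 2 of Theorem 1 for every $\mathcal A$. This holds even for $N=n=1$, and for any contraction $\sigma$ of ratio at least $1-\varepsilon$.

**Theorem 3 (Simulation by directions).** Let Assumptions 1–2 hold, with every $\mathcal S^i$ a box and every $u^i$ nondecreasing. A mediator using only direction oracles achieves properties 1–3 of Theorem 1, with $\sigma^i\circ\sigma^i$ in place of $\sigma^i$. Its numbers of queries, runs of $\mathcal A$ and other operations are polynomial in $T,N,n,\kappa,1/\varepsilon$.

## 4 Applications

In this section, utilities are nondecreasing and satisfy Assumption 2 on $[0,1]^n$. An *ordinal mediator* uses only comparisons or only directions, and both corollaries hold for either choice. Its running time may depend polynomially on $1/\varepsilon$.

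### 4.1 The core for divisible public goods

An outcome is a vector $x\ge0$ with $\|x\|_1\le1$. For $\alpha\ge1$, it lies in the *$\alpha$-core* if there is no nonempty coalition $C$ and $y\ge0$ with $\|y\|_1\le|C|/N$ such that $u^i(y)>\alpha u^i(x)$ for all $i\in C$.

**Corollary 1.** If a polynomial-time cardinal algorithm finds an $\alpha$-core outcome, then a polynomial-time ordinal mediator finds a $(1+\varepsilon)\alpha$-core outcome. The infimum of the attainable factors is the same for cardinal, comparison and direction oracles.

*Proof.* Take $o=\mathbf 1/(2n)$. Then $\kappa$ is polynomial and $\sigma$ preserves the budget. By (1), a coalition that blocks $x$ at factor $(1+\varepsilon)\alpha$ blocks $\tilde x$ at factor $\alpha$ under the surrogates. Conversely, a cardinal oracle simulates both ordinal oracles. ∎

Pyne and Verma [17] compute an $e/(e-1)$-core outcome for these utilities by approximately solving polynomially many concave programs. With the ellipsoid method as the solver, their algorithm yields an ordinal mediator for the $(e/(e-1)+\varepsilon)$-core. Any improvement of that factor by a cardinal algorithm transfers as well.

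### 4.2 Envy-free division of private goods

An allocation consists of bundles $x^i\ge0$ with $\sum_i x^i\le\mathbf 1$. It is *$\alpha$-envy-free* if $u^i(x^j)\le\alpha u^i(x^i)$ for all $i,j$. It is *$\beta$-efficient* if no allocation multiplies every utility by more than $\beta$. Its *Nash welfare* is the geometric mean of the utilities.

**Corollary 2.** Let $\alpha,\beta\ge1$. Suppose a polynomial-time cardinal algorithm finds an $\alpha$-envy-free allocation within a factor $\beta$ of the maximum Nash welfare. Then a polynomial-time ordinal mediator finds one that is $(1+\varepsilon)\alpha$-envy-free, $(1+\varepsilon)\beta$-efficient, and within $2(1+\varepsilon)\beta$ of the maximum Nash welfare.

*Proof.* Take $o^i=\mathbf 1/(2N)$, which preserves feasibility. Envy-freeness follows from (1) with $y=\tilde x^j$. The surrogate outcome is $\beta$-efficient, so (1) also gives efficiency. For any allocation $(y^i)_i$, concavity bounds the right side of (1) by

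$$2(1+\varepsilon)\,\tilde u^i\big((y^i+\tilde x^i)/2\big)\big/\tilde u^i(\tilde x^i).$$

The midpoint allocation is feasible, so taking geometric means gives the last claim. ∎

Garg, Tao and Végh [18, Theorem 3.6] obtain $\alpha=1+\varepsilon$ and $\beta=2+2\varepsilon$ in polynomial time. After rescaling $\varepsilon$, an ordinal mediator therefore obtains the three factors $1+\varepsilon$, $2+\varepsilon$ and $4+\varepsilon$ together.

## 5 Conclusion

For nonnegative concave utilities on well-rounded domains, comparisons can replace values and gradients in any deterministic algorithm at polynomial cost, in the sense of (1). A ratio guarantee loses only its reliance on how much agents would suffer from an alternative. For nondecreasing utilities on boxes, directions suffice too.

Three questions remain open: (i) whether the dependence on $1/\varepsilon$ can be made logarithmic, (ii) whether surrogates can preserve further structure such as separability, and (iii) whether the overhead can be reduced enough for use with human agents.

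## A Proofs

### A.1 Proofs of Propositions 1 and 2

**Proposition 1.** Let $\mathcal S=[0,1]\times\mathbb B(0,1)\subset\mathbb R\times\mathbb R^{n-1}$, with points $(t,z)$. Agent 2 has utility $1-t$. Agent 1 has either $\sqrt t$ or, for a unit vector $v$,

$$u_v(t,z)=\min\{\sqrt t,\ t+(1-v\cdot z)/2\}.$$

In the first case its least concave utility is $t$, and every Nash solution has $t=1/2$.

In the second case $u_v(t,v)=t$. Any concave representation $\psi\circ u_v$ restricts to $\psi$ on this line, so $\psi$ is concave and $u_v$ is least concave. Since $u_v\le\sqrt t$ with equality at $z=0$, every Nash solution has $t=1/3$.

The two utilities agree wherever $v\cdot z\le1/2$. For fixed $z$ and uniform $v$, this condition fails with probability at most $e^{-(n-1)/8}$ [19, Lemma 2.2]. A run on $\sqrt t$ with fewer than $\frac12e^{(n-1)/8}$ comparisons is therefore also a run on some $u_v$. Its output cannot be within $1/20$ of both solution sets. ∎

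**Proposition 2.** Let $\mathcal S=[0,1]$ and $o=1/2$, and let $\mathcal A$ return a better endpoint. The utility $u(x)=\min\{x,1-x\}+x/2$ and its reflection $u(1-x)$ admit the same direction oracle.

Properties 1 and 2 require an output within $\varepsilon/2$ of an endpoint, with utility at least $1/(2+2\varepsilon)$. For one of the two utilities, any such output has value at most $3\varepsilon/4$, which is smaller. ∎

### A.2 Proof of Theorem 1

**Proof sketch.** We first find the top rung and show that score ratios bound true ratios from above. We then show that a violation of concavity by the score yields a shorter ladder. Next we implement the surrogate oracles. Finally, we show that an agent who fails in an unmarked round is nearly at its ideal utility.

We use the following form of the ellipsoid theorems [15, Sections 4.3–4.4].

**Fact 1.** Let $K\subset\mathbb R^d$ be a convex body with known balls $\mathbb B(p,r)\subset K\subset\mathbb B(p,R)$. Suppose it has a membership oracle that may err only within a requested distance of the boundary. For $0<\xi<R$, one can deterministically:

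- (a) given a unit vector $g$, find $y\in K$ with $g\cdot y\ge\max_{y'\in K}g\cdot y'-\xi$;
- (b) given $q\in\mathbb B(p,2R)$ outside the interior of $K$, find a unit vector $g$ with $g\cdot y\le g\cdot q+\xi$ for all $y\in K$.

The numbers of operations, oracle calls and requested bits of accuracy are polynomial in $d$, $\log(R/r)$ and $\log(R/\xi)$.

Consider one agent. Choose coordinates with $o=0$ and $\mathbb B(0,1)\subset\mathcal S\subset\mathbb B(0,\kappa)$. For the analysis, normalize $\max u=u(x^*)=1$. Each $x\in\sigma(\mathcal S)$ has $\mathbb B(x,\eta)\subset\mathcal S$, so

$$x+2\theta(x-q)\in\mathcal S\qquad\text{for all }x\in\sigma(\mathcal S),\ q\in\mathcal S.\tag{2}$$

For use in Theorem 3, we allow slightly inaccurate comparisons. We assume only that $\succeq$ is complete and transitive, that its upper contour sets are closed and convex, and that

$$y\succeq z\ \Longrightarrow\ u(y)\ge(1-\zeta)u(z),\qquad\zeta=\frac{\eta\theta}{4n}.\tag{3}$$

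Note that $1-\zeta\ge1/\gamma$. For property 3, we also assume that $y\ge z$ implies $y\succeq z$. Exact comparisons satisfy these conditions.

**1. A nearly ideal state can be found.** We find $a,b$ with

$$u(b)\ge1-2\eta,\qquad \mathbb B(a,\rho)\subset\{y\in\mathcal S:y\succeq b\},\qquad\rho=\frac{\eta}{4\sqrt n}.\tag{4}$$

Let $h=\eta/4$, and let $C(a,t)$ be the cross-polytope with vertices $a\pm te_j$. Start at $a=0$.

Let $b$ be a worst vertex of $C(a,h)$, so that $U=\{y\in\mathcal S:y\succeq b\}$ contains $C(a,h)\supset\mathbb B(a,\rho)$. The convex body $\{(a',t):t\ge0,\ C(a',t)\subset U\}$ contains the ball of radius $\rho/4$ about $(a,h/2)$. Testing membership in it takes $2n$ comparisons and $2n$ tests of $\mathcal S$. Use Fact 1 to maximize $t$ within $h$. If the value found is below $3h$, stop. Otherwise replace $a$ by $a'$ and repeat.

If $u(b)<1-2\eta$, then (3) implies that $U$ contains $(1-\eta)x^*+\eta\mathcal S$, and hence a ball of radius $4h$. So stopping implies (4).

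When the procedure continues, the next vertex $b'$ satisfies $\mathbb B(b',2\rho)\subset U$. With $\theta'=\theta/\sqrt n$, we therefore have $b'+\theta'(b'-x^*)\in U$. Concavity and (3) give

$$1-u(b')\le\frac{1-u(b)+\zeta}{1+\theta'}.$$

After $\lceil2\ln(1/\eta)/\theta'\rceil$ repetitions, the gap is at most $\eta+\zeta/\theta'\le2\eta$. We stop then in any case.

**2. Scores do not understate gains.** If $k(y)\le k(x)$ and $1\le k(y)<\infty$, then

$$\frac{u(x)}{u(y)}\ge\gamma^{-3}\,\frac{s(x)}{s(y)}.\tag{5}$$

If $k(y)=0$, the same holds with an extra factor $1-2\eta$ on the right.

To see this, assume $k=k(x)$ is finite, since otherwise $s(x)=0$. Put $l=k(y)$. Then

$$u(x)\ge u(z_k)/\gamma\ge\gamma^{l-k-1}u(z_l).$$

If $l\ge1$, we have $z_{l-1}\succeq y$, so $u(y)\le\gamma u(z_{l-1})\le\gamma^2u(z_l)$. If $l=0$, use $u(y)\le1\le u(b)/(1-2\eta)$.

The set $U_k=\{y:k(y)\le k\}$ is the upper contour set of the worst of $z_0,\dots,z_k$. It is therefore compact and convex, and it contains $\mathbb B(a,\rho)$.

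**3. Rungs can be placed on a segment without queries.** Suppose that $x=\mu p+(1-\mu)q$ with $p,q\in\mathcal S$, $0<\mu<1$ and $u(x)>0$. Suppose also that $u(p)\ge\beta u(x)$ for a known $\beta\in[0,1)$. Put

$$\Lambda=\frac{1-\mu\beta}{1-\mu}>1.$$

For any integer $J$ with $\gamma^J\ge\Lambda$, we construct points $q=w_0,\dots,w_J=x$ on $[x,q]$ with $u(w_j)\ge u(w_{j-1})/\gamma$.

Let $\varphi(t)=u(x+t(q-x))/u(x)$ and $\ell(t)=1+t(\Lambda-1)$. The point $p$ corresponds to $t=-(1-\mu)/\mu$. By concavity, the right derivative satisfies $\varphi'(t)\le\Lambda-1$ and $\varphi(t)\ge1+t\varphi'(t)$ on $[0,1)$. Hence

$$\varphi'\ell-\varphi\ell'\le\varphi'-(\Lambda-1)\le0,$$

so $\varphi/\ell$ is nonincreasing on $[0,1]$. Take $w_j$ at the parameter where $\ell=\max\{1,\Lambda\gamma^{-j}\}$.

This also implements a reset. For $x\in\sigma(\mathcal S)$, let $z=x+\theta(x-b)$ and $p=x+2\theta(x-b)$, which lies in $\mathcal S$ by (2). Then $z=\mu p+(1-\mu)b$ with $1-\mu=\theta/(1+2\theta)$, so $u(z)>0$. Taking $\beta=0$ gives $\Lambda\le2/\theta$, and thus a ladder of length $M$ from $b$ to $z$.

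**4. A violation of concavity shortens the ladder.** Suppose $x=\sum_{j=1}^d\mu_jy_j$ is a convex combination with positive weights and

$$\sum_j\mu_js(y_j)>\gamma^{4d}s(x)>0.\tag{6}$$

We construct a ladder that is shorter by one, has the same first and last rungs, and gives finite rank to the same states. The proof is by induction on $d$. For $d=1$, (6) is impossible.

Put $k=k(x)$, which is at least 1 by (6). Split the indices into

$$I_-=\{j:k(y_j)\ge k\},\qquad I_+=\{j:k(y_j)<k\}.$$

The set $I_+$ is nonempty by (6). The set $I_-$ is nonempty because $U_{k-1}$ is convex and excludes $x$.

Let $\mu$ be the total weight of $I_-$. Let $p,q$ be the weighted means of the points in $I_-,I_+$, and let $s_-,s_+$ be the corresponding mean scores. Then $q\in U_{k-1}$, so $l=k(q)<k$.

If $s_+>\gamma^{4(d-1)}s(q)$, apply the induction hypothesis to $q$. Otherwise put $\beta=\gamma^{-3}s_-/s(x)<1$. Applying (5) to each pair $(y_j,x)$ with $j\in I_-$ and using concavity gives $u(p)\ge\beta u(x)$. Dividing (6) by $\gamma^{4d}s(x)$ gives

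$$\mu\beta+(1-\mu)\gamma^{k-l-4}>1.$$

Thus $J=k-l-4$ satisfies $\gamma^J>\Lambda>1$, and Step 3 supplies $w_0,\dots,w_J$. Form the sequence

$$z_0,\dots,z_l,\ w_0,\dots,w_J,\ z_{k-1},z_k,\dots,z_m.$$

It is a ladder, because $w_0=q\succeq z_l$ and $z_{k-1}\succeq x=w_J$. It replaces $k-l-2$ rungs by $k-l-3$. Every removed or inserted rung is at least as good as the retained rung $z_k$, so the states of finite rank are unchanged.

Since $\gamma^{4(n+2)}\le1+\eta$, every failed test with $s(x)>0$ supplies an instance of (6).

**5. The envelope can be evaluated by comparisons.** Grouping the points of a convex combination by rank shows that $f(x)$ is the maximum of $\sum_{k=0}^m\mu_k\gamma^{-k}$ over

$$P(x)=\Big\{(\mu_k,v_k)_{k=0}^m:\ \mu_k\ge0,\ \sum_k\mu_k\le1,\ v_k\in\mu_kU_k,\ x-\sum_kv_k\in\Big(1-\sum_k\mu_k\Big)\mathcal S\Big\}.$$

This set is compact and convex, and has diameter $O(\kappa)$. Membership takes polynomially many comparisons and tests of $\mathcal S$.

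For $x\in(1-\eta/2)\mathcal S$, it contains a known ball. Put $\bar\mu=\eta/(16(m+1)\kappa)$, and take the center $(\mu_k,v_k)=(\bar\mu,\bar\mu a)$ and the radius $\bar\mu\rho/(4\kappa)$. In this ball, $\bar\mu/2\le\mu_k\le2\bar\mu$ and $\|v_k/\mu_k-a\|\le\rho$. Also $\sum\mu_k\le\eta/(8\kappa)$, so $(x-\sum v_k)/(1-\sum\mu_k)$ lies within $\eta/2$ of $x$, and hence in $\mathcal S$.

For any $\xi>0$, Fact 1(a) now gives a convex combination representing $x$ with average score $V\in[f(x)-\xi,f(x)]$. Carathéodory's reduction in $\mathbb R^{n+1}$ leaves at most $n+2$ points and preserves $V$.

For $x\in\sigma(\mathcal S)$, we also need an affine function that lies above $f$ on $\sigma(\mathcal S)$ and is within $\xi\le1$ of $f(x)$ at $x$. The evaluations above give an approximate membership oracle for

$$K=\{(y,t):y\in(1-\eta/2)\mathcal S,\ -2\le t\le f(y)\}.$$

Let $\xi'=\xi\eta/13$ and compute $t^*\in[f(x),f(x)+\xi']$. Apply Fact 1(b) to $(x,t^*)$ with accuracy $\xi'$, obtaining a unit normal $(g,g_0)$. Since $K$ contains the ball of radius $\eta/2$ about $(x,-1)$, we have $g_0(1+t^*)\ge\eta/2-\xi'$, so $g_0\ge\eta/12$. The required function is

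$$y\mapsto t^*+\frac{\xi'-g\cdot(y-x)}{g_0}.$$

**6. The algorithm receives exact answers.** Set $\xi=\eta\theta/(2T+6)$. For the agent's $t$-th query $y_t$, Step 5 gives an affine $L_t\ge f\circ\sigma$ on $\mathcal S$ with $L_t(y_t)\le f(\sigma(y_t))+\xi$. Answer with the value of $\min_{j\le t}(L_j+j\xi)$ at $y_t$, and with the slope of its earliest active term. Treat the output $\tilde x$ as one more query, and define

$$\tilde u=\min_j(L_j+j\xi).$$

Later terms do not change earlier answers, since for $j>t$,

$$L_j(y_t)+j\xi\ge f(\sigma(y_t))+(t+1)\xi\ge L_t(y_t)+t\xi.$$

By (2) with $q=b$, we have $f\ge2\theta/(1+2\theta)\ge\theta$ on $\sigma(\mathcal S)$. Every partial transcript is therefore exact for a positive concave profile. So $\mathcal A$ stops within $T$ queries, and property 1 holds. With $V$ computed to accuracy $\xi$ at $x=\sigma(\tilde x)$, we have $V\ge\theta/2$, and so

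$$\tilde u(y)\ge s(\sigma(y))\ \text{ for all }y\in\mathcal S,\qquad\tilde u(\tilde x)\le V+(T+3)\xi\le(1+\eta)V.\tag{7}$$

For property 3, note that $s$ is nondecreasing. So is $f$: to raise one coordinate of a convex combination, move that coordinate of every constituent the same fraction of the way to the top of the box. Replace $L_t(y)$ by $\min\{L_t(y'):y\le y'\in\mathcal S\}$. This function is affine and nondecreasing, and it lies between $f\circ\sigma$ and $L_t$.

**7. Unmarked failures are harmless.** Write $\Delta(y)=u(b)-u(y)$. Let $z$ and $z'$ be the last rungs created by two consecutive resets, the second triggered by $x'$. The rung $z$ survives all shortenings, and $x'$ has infinite rank, so $z\succeq x'$. Concavity and (3) give

$$\Delta(z')\ge(1+\theta)\Delta(x')\ge(1+\theta)(\Delta(z)-\zeta).$$

If $\Delta(z)\ge\eta$, this is at least $(1+\theta/2)\Delta(z)$. Since $\Delta\le1$, a reset followed by $\lceil4\theta^{-1}\ln(1/\eta)\rceil$ further resets must have $\Delta(z)<\eta$.

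At most $M$ shortenings occur between resets. An unmarked failure is followed by at least $F$ failures, and hence by that many further resets.

Let $x$ be the outcome of an unmarked failure, and let $z$ be the last rung after that round's update. This rung was created by a reset, since the initial ladder cannot be shortened. Either $x$ lies on $[z,b]$, or it has finite rank and, by Step 4, is at least as good as a rung on $[z,b]$. In both cases,

$$u(x)\ge\min\{u(z),u(b)\}-\zeta\ge1-4\eta.\tag{8}$$

**8. The returned outcome satisfies (1).** At most $NF$ rounds are marked, so an unmarked round exists. We claim that in this round every agent satisfies

$$\frac{u(\sigma(y))}{u(x)}\le\frac1{1-5\eta}\max\left\{1,\frac{\tilde u(y)}{\tilde u(\tilde x)}\right\}\qquad\text{for all }y\in\mathcal S.\tag{9}$$

For an agent who fails, this follows from (8). Suppose the agent passes, so that $k(x)$ is finite. If $k(\sigma(y))>k(x)$, then $x\succeq\sigma(y)$ and the left side is at most $\gamma$. Otherwise (5), (7) and the test give

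$$\frac{u(\sigma(y))}{u(x)}\le\frac{\gamma^3}{1-2\eta}\,\frac{s(\sigma(y))}{s(x)}\le\frac{(1+\eta)^3}{1-2\eta}\,\frac{\tilde u(y)}{\tilde u(\tilde x)},$$

which implies (9). Inequality (1) follows from $u(\sigma(y))\ge(1-\eta)u(y)$ and $(1-7\eta)^{-1}\le1+\varepsilon$.

There are $NF+1=\tilde O(Nn\kappa/\varepsilon^2)$ rounds. Each uses Step 5 for $O(T+N)$ points and Step 4 for at most $N$ agents. Each such use costs a polynomial in $n$, $M$ and $\log(T\kappa/\varepsilon)$. Together with Step 1, this gives the stated bounds. ∎

### A.3 Proof of Theorem 2

1. **Necessity.** Two value queries simulate a comparison. Fix a profile, the mediator's output $x$ and an alternative $y$. Add a constant $c>0$ to the utility of every agent with $r^i(y)<1$. The comparisons and the output are unchanged. As $c\to\infty$, the ratio vector tends to $r(y)\vee\mathbf 1$. This vector lies in $\lambda G_y$ because that set is closed.

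2. **Sufficiency.** Let $\tilde r$ be the surrogate ratio vector at $\tilde x$. By (1), $r(y)\le(1+\varepsilon)(\tilde r(y)\vee\mathbf 1)$, and $G_y$ is downward closed. For a gain-only guarantee, $r/\lambda\in G_y$ implies $(r/\lambda)\vee\mathbf 1\in G_y$. This vector dominates $(r\vee\mathbf 1)/\lambda$, so attainment is automatically strong.

3. **The factor 2.** Concavity gives
$$r\big((x+y)/2\big)\ge\frac{\mathbf 1+r(y)}2\ge\frac{r(y)\vee\mathbf 1}2.$$
If $G_y$ is constant, attainment within $\lambda$ therefore implies strong attainment within $2\lambda$, and part 2 applies.

4. **Tightness.** Let $G=\{r:\sum_i r^i\le N\}$. A cardinal algorithm can maximize $\sum_i\ln u^i$ within any $\xi\in(0,1]$. Its output satisfies $\sum_i\ln(1+t(r^i-1))\le\xi$ for every alternative and every $t\in(0,1/2]$. Taking $t=1/(2N)$ gives $r^i\le9N$. The inequality $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$ then gives
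$$\sum_i(r^i-1)\le\xi/t+81N^3t.$$
So cardinal algorithms attain $G$ within every $\lambda>1$.

   Now let $\mathcal S=\{x\in\mathbb R_+^N:\sum_i x_i\le1\}$ and $u^i(x)=x_i$. Every outcome has some $x_j\le1/N$. For $y=e_j$, the coordinates of $r(y)\vee\mathbf 1$ sum to at least $2N-1$. By part 1, no comparison mediator attains $G$ within a factor below $2-1/N$. ∎

### A.4 Proof of Theorem 3

We use directions to answer comparisons on the inner box $\sigma(\mathcal S)$. The answers will be consistent with a monotone preference that satisfies the conditions around (3). Appendix A.2, applied to $u\circ\sigma$, then gives (9) with $\sigma\circ\sigma$ in place of $\sigma$. This suffices, because $u(\sigma(\sigma(y)))\ge(1-\eta)^2u(y)$ and $(1-7\eta)^{-1}\le1+\varepsilon$.

Keep the normalization of Appendix A.2. On the inner box, $u\ge\theta$ by (2), and supergradients are nonnegative with norm at most $1/\eta$. Rescale the inner box to $[0,1]^n$. Every supergradient then satisfies $g\ge0$ and $g\cdot\mathbf 1\le B:=2\kappa/\eta$. The function $\phi(t)=u(t\mathbf 1)$ is concave, nondecreasing and $B$-Lipschitz.

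Let $Q$ bound the number of points that LaSU submits for comparison, and put

$$\nu=\frac{\zeta\theta}{B(Q+2)}.$$

**1. Directions locate an almost indifferent point on the diagonal.** Given $y$, we compute $\tau(y)\in[0,1]$ with

$$u(y)-\nu^2\le\phi(\tau(y))\le u(y).\tag{10}$$

Let $J=\lceil B/\nu^2\rceil$ and $w_0=y$. At $w_j$, the oracle gives the direction of a supergradient $g_j$. Set

$$\pi_j=\frac{g_j\cdot y}{g_j\cdot\mathbf 1}\in[0,1],\qquad w_{j+1}=w_j+\frac{\pi_j\mathbf 1-y}{J}.$$

The points $w_0,\dots,w_J$ lie in the box, and $w_J$ is on the diagonal. Define $\tau(y)$ by $w_J=\tau(y)\mathbf 1$. Since $g_j\cdot(w_{j+1}-w_j)=0$, concavity gives

$$0\le u(w_j)-u(w_{j+1})\le g_{j+1}\cdot(w_j-w_{j+1})=\frac{g_{j+1}\cdot\mathbf 1}{J}(\pi_{j+1}-\pi_j).$$

Thus $\pi_j$ is nondecreasing, and the total loss is at most $B/J\le\nu^2$. If some $g_j$ with $j\le J$ is zero, then $y$ is an ideal state, and we set $\tau(y)=1$.

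**2. The answers can be kept consistent.** Maintain a cap $c\in[0,1]$, initially 1, with the invariant

$$\phi(c)\ge\phi(1)-2B\nu.\tag{11}$$

When the $t$-th point $y_t$ is submitted, obtain the direction of a supergradient $g_t$ there. Define

$$v_t=\tau(y_t)+t\nu,\qquad H_t=\{y:g_t\cdot(y-y_t)\le0\},$$

$$W_t(y)=\min\big(\{c\}\cup\{v_j:j\le t,\ y\in H_j\}\big).$$

Give $y_t$ the label $W_t(y_t)$, and answer comparisons by comparing labels.

A *conflict* occurs if the new term lowers an earlier label. In that case some $j<t$ has $y_j\in H_t$ and $v_t<\min\{c,v_j\}$. Hence $\tau(y_j)>\tau(y_t)+\nu$, whereas (10) gives

$$\phi(\tau(y_j))\le u(y_j)\le u(y_t)\le\phi(\tau(y_t))+\nu^2.$$

Concavity of $\phi$ now gives $\phi(c)\ge\phi(\tau(y_t))\ge\phi(1)-\nu$. Also $c>v_t\ge\nu$. We replace $c$ by $c-\nu$, which preserves (11), clear all labels, and restart LaSU. Each agent causes at most $1/\nu$ restarts.

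**3. Answers without conflicts come from a valid preference.** Let $\psi(y)=\max\{t\in[0,1]:\phi(t)\le u(y)\}$. For a large constant $\Gamma$, define

$$W(y)=\min\Big\{c,\ \psi(y)+Q\nu,\ \min_t\big[v_t+\Gamma\max\{0,g_t\cdot(y-y_t)\}\big]\Big\}.$$

Every term is nondecreasing and has closed convex upper level sets, so the same holds for $W$. We have $\psi(y_t)+Q\nu\ge v_t$, and only finitely many points were submitted. For large $\Gamma$, the function $W$ therefore agrees with all the labels.

We claim that

$$u(y)-2B\nu\le\phi(W(y))\le u(y)+BQ\nu.$$

The upper bound follows from the second term in $W$. For the lower bound, consider which term attains the minimum.

- For the first term, use (11).
- For the second, use $\phi(\psi(y))=u(y)$.
- For a term with index $t$, we have $W(y)\ge\tau(y_t)$ and $g_t\cdot(y-y_t)\le1/\Gamma$. Hence $u(y)\le\phi(W(y))+\nu^2+1/\Gamma$, which suffices for large $\Gamma$.

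Consequently, $W(y)\ge W(z)$ implies

$$u(y)\ge u(z)-B(Q+2)\nu=u(z)-\zeta\theta\ge(1-\zeta)u(z),$$

which is (3).

The same argument applies to every partial run before a conflict, so no run submits more than $Q$ points. There are at most $N/\nu+1$ runs, and each submitted point costs $O(B/\nu^2)$ direction queries. The last run is a complete run of LaSU on preferences satisfying the hypotheses of Appendix A.2. ∎
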